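# Perfect Semantic Secrecy With Rate-Limited Access to the Semantic Part: One Helper Bit and the Exact Binary Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semantic wiretap model of Kozlov, Mirmohseni and Tafazolli, the encoder sees either the observed part $U$ of the source alone, or the semantic part $S$ as well. This paper asks how many bits about $S$ the encoder needs in order to hide $S$ with exactly zero leakage while delivering $U$ losslessly. A helper that sees only $S^k$ sends a private message to the encoder, and the two share randomness that neither receiver has. The eavesdropper's channel is assumed to have linearly independent rows.

For every finite source with positive joint probabilities, we find the least key rate at helper rate zero. It is the value of an optimal transport problem. One helper bit for the whole block attains it, and $o(k)$ bits do no better. For the binary symmetric source, we find the exact tradeoff between helper rate and key rate. At crossover probability $1/4$, the key rate is $1$ without a helper and $0.585$ with one bit. It then drops by a term of the order of the square root of the helper rate, and reaches $I(S;U)=0.189$ only at helper rate $H(S|U)$. The converse rests on a sharp inequality that compares two noise levels on the hypercube.

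## I. Introduction

A semantic source consists of an observation $U$ and a correlated meaning $S$, and often only the meaning is sensitive. The model of [1] treats two encoders for such a source. In Case 1 the encoder sees $U^k$, and in Case 2 it sees $(S^k,U^k)$. One aim of [1] is to measure what the additional access is worth.

Suppose that $U^k$ must be delivered losslessly and that $S^k$ must stay secret. Under the normalised equivocation criterion, the access is worth nothing on less noisy channels, since the two cases have the same region [2]. Under Shannon's criterion of exact independence [3], it matters a great deal. In the binary model of [1], a Case 1 encoder must then encrypt every bit, whereas a Case 2 encoder needs only $I(S;U)$ key bits per sample.

This raises a quantitative question: *how much must an encoder be told about a secret in order to hide it perfectly?* We place a rate-limited link between the holder of $S^k$ and the encoder, so that the two cases become the ends of one problem.

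### A. Related Works

Yamamoto [4] studied cipher systems in which one of two correlated outputs is protected. The work [1] gives inner and outer bounds for lossy transmission over a wiretap channel. Its multimodal extension [2] gives matching bounds for less noisy channels. In both, the encoder sees a component either completely or not at all, and a leakage of $o(k)$ bits is allowed.

Exact independence is studied under the name of perfect privacy. A mechanism that sees only $U$ can release something independent of $S$ and dependent on $U$ precisely when the posteriors $p_{S|U=u}$ are linearly dependent [5], [6]. Mechanisms that also see $S$ are treated in [6], [7]. We know of no earlier result on a coded, rate-limited description of the secret in this setting.

Several of our tools have precedents. Completing an approximate distribution by a small residual is used for exact common information [8], [9]. Our one-bit version of that step is rejection sampling with shared randomness, as in [10]. The helper's binning follows Wyner and Ziv [11]. Our hypercube inequality is in the spirit of Mrs. Gerber's lemma [12], and its proof uses interpolation along a semigroup, as in [13], [14].

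### B. Contributions and Paper Structure

All results concern lossless delivery of $U$. The converses assume that the eavesdropper's channel has linearly independent rows.

1. For every finite source with $p_{S,U}>0$, we determine the least key rate $\kappa_0$ at helper rate zero. With randomness shared by helper and encoder, a single helper bit attains it.
2. For the binary symmetric source, with such shared randomness, we determine the least key rate at every helper rate. This is the main result.
3. We bound the divergence between two noisy versions of an arbitrary law on the hypercube in terms of the entropy that the noise adds. Hamming spheres are asymptotically extremal.
4. Without shared randomness, we show that $\kappa_0$ is unchanged and that the binary square-root law persists.

Section II states the problem. Sections III and IV contain the converse and the coding scheme. Section V gives the resulting regions with numerical values, and Section VI concludes. Appendix A proves the hypercube inequality.

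### Notation

Logarithms are in base 2, except in Appendix A. The binary entropy and divergence are $h_2(\cdot)$ and $d(\cdot\|\cdot)$. We write $\mathsf h(x)=h_2((1-x)/2)$ for the entropy of a $\pm1$ variable with mean $x$. For a law $\mu$ on $\{\pm1\}^k$, $\mu T_\gamma$ is the law obtained by flipping each coordinate independently with probability $\gamma$. Inside sums, we drop the superscripts of sequences.

## II. Problem Statement and Supplementary Results

### A. Problem Statement

The pairs $(S_i,U_i)$ are i.i.d. with law $p_{S,U}$. The wiretap channel $p_{Y,Z|X}$ is discrete and memoryless, and $p_{Y|X}$ has capacity $C$. The encoder and the legitimate receiver share a uniform key $K\in\mathcal K$. The helper and the encoder share a finite random variable $\Omega$. The source, $K$ and $\Omega$ are independent.

**Definition 1 (Code).** A $(k,n)$ code consists of:

- a stochastic helper $(S^k,\Omega)\mapsto J\in\mathcal J$;
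- a stochastic encoder $(U^k,J,\Omega,K)\mapsto X^n$;
- a decoder $(Y^n,K)\mapsto\hat U^k$.

The eavesdropper knows the code and observes $Z^n$ only.

Case 1 of [1] corresponds to $|\mathcal J|=1$, and Case 2 to $J=S^k$.

**Definition 2 (Achievable Tuple).** The tuple $(r,R_h,R_k)$ is achievable if, for every $\epsilon>0$, some code satisfies
$$\frac nk\le r+\epsilon,\qquad \frac1k\log|\mathcal J|\le R_h+\epsilon,\qquad \frac1k\log|\mathcal K|\le R_k+\epsilon,$$
$$\frac1k\sum_{i=1}^k\Pr\{\hat U_i\ne U_i\}\le\epsilon,\qquad I(S^k;Z^n)=0 .$$

We use two assumptions.

- **(A1)** The source alphabets are finite, $|\mathcal U|\ge2$, and $p_{S,U}(s,u)>0$ for all $s,u$.
- **(A2)** The vectors $p_{Z|X=x}$, $x\in\mathcal X$, are linearly independent.

Assumption (A2) holds for every binary-input eavesdropper's channel of positive capacity.

The first quantity in our results is
$$\kappa_0=\max_Q\ \mathbb E_Q\log\frac{p_{U|S}(U|S')}{p_U(U)}=H(U)-\Gamma_0,\qquad \Gamma_0=\min_Q\ \mathbb E_Q\log\frac1{p_{U|S}(U|S')},\tag{1}$$
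where $Q$ ranges over the laws of $(S',U)$ with marginals $p_S$ and $p_U$.

In the *binary model*, $S$ is uniform on $\{\pm1\}$ and $U$ is $S$ flipped with probability $\alpha\in(0,1/2)$. Put $\rho=1-2\alpha$. Let $b=b(R_h)\in[0,1]$ solve
$$\mathsf h(\rho b)-\mathsf h(b)=\min\{R_h,h_2(\alpha)\}.\tag{2}$$
The left side is strictly increasing in $b$, so the solution is unique. Define
$$\ell(\beta)=\beta\log\frac1\alpha+(1-\beta)\log\frac1{1-\alpha},$$
$$I_b(\beta)=\mathsf h(b)-\beta\,\mathsf h\Big(\frac{\alpha b}{\beta}\Big)-(1-\beta)\,\mathsf h\Big(\frac{(1-\alpha)b}{1-\beta}\Big),$$
$$\Gamma(b)=\min_{\alpha b\le\beta\le\alpha}\{\ell(\beta)+I_b(\beta)\}.\tag{3}$$
A term with coefficient $\beta=0$ is read as zero. The function $\Gamma$ is continuous, with $\Gamma(0)=\Gamma_0=-\log(1-\alpha)$ and $\Gamma(1)=h_2(\alpha)$. Since $I_b(\alpha)=0$, we always have $\Gamma(b)\le h_2(\alpha)$.

### B. Background: Two Concentration Inequalities

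**Lemma 1 (Marton [15]).** Let $P$ be a product law on $\mathcal S^k$ and let $\mu$ be any law on that set. Some coupling of $\mu$ and $P$ has expected Hamming distance at most $\sqrt{(k\ln2)D(\mu\|P)/2}$.

**Lemma 2 (Bernstein [16]).** Consider a sum of independent variables in $[0,a]$ whose mean is at most $m$. For $0<\eta\le1$, the sum exceeds its mean by more than $\eta m$ with probability at most $\exp(-\eta^2m/(3a))$.

## III. Converse Result

**Theorem 1 (Converse).** Assume (A1) and (A2). Every achievable tuple satisfies $H(U)\le rC$, together with the following bounds.

(a) If $R_h=0$, then $R_k\ge\kappa_0$.

(b) In the binary model, $R_k\ge1-\Gamma(b(R_h))$.

The bounds have a common explanation. Perfect secrecy must hold for every semantic sequence, including those that fit the actual observation unusually well. A helper of vanishing rate can exclude sequences of the wrong composition, but little else. The best-fitting sequence of the right composition is described by the transport problem (1). A helper of positive rate excludes more, and (3) measures how much.

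**Remark 1.** The proof of (b) uses the link only through $I(S^k;J,\Omega|U^k)\le k(R_h+\epsilon)$. It therefore also bounds how much the encoder must *learn* about $S^k$ from any side information generated from $S^k$.

### A. Comparison to Known Results

*1) Equivocation.* On a less noisy channel, the results of [2] give the condition $I(S;U)\le R_k+r[I(X;Y)-I(X;Z)]$ for vanishing leakage rate, in both cases. Theorem 1 has no wiretap term, and its bounds are larger.

Indeed, $\kappa_0>I(S;U)$ whenever $S$ and $U$ are dependent and (A1) holds. The objective in (1) is linear in $Q$. It equals $I(S;U)$ at $p_{S,U}$ and is negative at $p_Sp_U$. A nonconstant linear function is not maximised at the relative interior point $p_{S,U}$.

*2) No helper.* Suppose that $|\mathcal J|=1$ and that the posteriors $p_{S|U=u}$ are linearly independent, as in the binary model. Their tensor products are then linearly independent too. As in [5], [6], independence of $X^n$ from $S^k$ forces its independence from $U^k$. By (4) and (5) below, the key rate must be at least $H(U)$. In contrast, $\kappa_0<H(U)$.

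*3) Exact common information.* The maximal cross-entropy of [9] comes from a transport problem of the same kind as $\Gamma_0$, with a maximum in place of the minimum.

### B. Proof of Theorem 1

Fix a code as in Definition 2, with $\epsilon<1/2$, and put $L=(J,\Omega)$. We have the Markov chains $L\to S^k\to U^k$ and $S^k\to(U^k,L)\to X^n$. Also $I(S^k;L)\le k(R_h+\epsilon)$. Let $\mu_l$ be the law of $S^k$ given $L=l$.

*1) Supplementary Results.* By (A2), the map from the law of $X^n$ to the law of $Z^n$ is injective. Hence
$$P(x^n|s^k)=P(x^n)\qquad\text{for all }s^k,x^n.\tag{4}$$

For a kernel $\pi(s^k|u^k)$, define
$$\Lambda(u,l)=\frac1{P(l|u)}\sum_s\pi(s|u)\,p(u|s)\,P(l|s).$$

**Lemma 3.** For every $\pi$, we have $I(U^k;X^n)\le-\mathbb E\log\Lambda(U^k,L)$.

*Proof.* By (4),
$$\sum_lp(u|s)P(l|s)P(x|u,l)=P(u,x|s)\le P(x).$$
Therefore
$$\mathbb E\Big[\Lambda(U^k,L)\frac{P(X^n|U^k)}{P(X^n)}\Big]=\sum_{u,x}P(u|x)\sum_s\pi(s|u)P(u,x|s)\le1 .$$
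Jensen's inequality gives the claim. ∎

The next lemma is the main step of the converse. It is proved in Appendix A.

**Lemma 4 (Two Noise Levels).** Let $0<\gamma<\alpha<1/2$, $\rho=1-2\alpha$ and $0<b<1$. Let $\mu_L$ be a law on $\{\pm1\}^k$ indexed by a finite random variable $L$. Suppose that
$$\mathbb E\,[H(\mu_LT_\alpha)-H(\mu_L)]\le k[\mathsf h(\rho b)-\mathsf h(b)].$$
Then, for every $\beta\in[\alpha b,\alpha]$,
$$\mathbb E\,D(\mu_LT_\alpha\|\mu_LT_\gamma)\le k[I_b(\beta)+d(\beta\|\gamma)].$$

Take $\mu$ uniform on a Hamming sphere whose coordinate mean tends to $b$. By the method of types, both inequalities are then equalities up to $o(k)$, with the best choice of $\beta$.

*2) Channel and Key Rates.* Put $\epsilon'=h_2(\epsilon)+\epsilon\log|\mathcal U|$. Fano's inequality gives $H(U^k|Y^n,K)\le k\epsilon'$. Thus
$$k(H(U)-\epsilon')\le I(U^k;Y^n|K)\le nC,$$
which proves $H(U)\le rC$. Since $U^k\to(X^n,K)\to Y^n$, we also have $H(U^k|X^n)\le H(K)+k\epsilon'$. That is,
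$$R_k+\epsilon+\epsilon'\ge H(U)-\tfrac1kI(U^k;X^n).\tag{5}$$

*3) Part (a).* Let $Q$ attain (1). Generate $\tilde S^k$ from $U^k$ through the memoryless channel $Q_{S'|U}$. Both $S^k$ and $\tilde S^k$ have law $p_S^{\otimes k}$, and
$$I(\tilde S^k;L)\le I(S^k;L)\le k\epsilon.$$

Apply Lemma 1 to their conditional laws given $L$, and use the triangle inequality and Jensen's inequality. We obtain a sequence $S'^k$, generated from $(\tilde S^k,L)$, with two properties:

- $(S'^k,L)$ has the same law as $(S^k,L)$;
- $S'^k$ differs from $\tilde S^k$ in an expected fraction at most $\delta=\sqrt{2\epsilon\ln2}$ of the positions.

Take $\pi=P_{S'^k|U^k}$. Apply Jensen's inequality to the sum defining $\Lambda$, with weights $P_{S'^k|U^k,L}$. This gives
$$\mathbb E\log\Lambda\ge\mathbb E\log p(U^k|S'^k)-I(S'^k;L|U^k)+H(L|U^k)-H(L|S^k).$$

The last difference is nonnegative. Since $I(\tilde S^k;L|U^k)=0$, Fano's inequality gives, for $\delta\le1/2$,
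$$I(S'^k;L|U^k)\le H(S'^k|\tilde S^k)\le k[h_2(\delta)+\delta\log|\mathcal S|].$$
With $p_{\min}=\min_{s,u}p(u|s)>0$, we also have
$$\mathbb E\log p(U^k|S'^k)\ge-k\Gamma_0-k\delta\log(1/p_{\min}).$$
Lemma 3 and (5) now give $R_k\ge\kappa_0$ as $\epsilon\to0$.

*4) Part (b).* By (4),
$$I(U^k;X^n)\le I(U^k;X^n|S^k)\le kh_2(\alpha).$$
Together with (5), this settles the case $R_h\ge h_2(\alpha)$.

Otherwise, take $\epsilon$ so small that $b=b(R_h+\epsilon)$ lies in $(0,1)$. The source is uniform, so
$$\mathbb E[H(\mu_LT_\alpha)-H(\mu_L)]=I(S^k;L|U^k)\le k[\mathsf h(\rho b)-\mathsf h(b)].$$

Let $\beta$ attain (3), and let $\pi$ flip each coordinate with probability $\beta$. Put
$$\zeta=\alpha\beta+(1-\alpha)(1-\beta),\qquad\gamma=\alpha\beta/\zeta\in(0,\alpha).$$
Then $\pi(s|u)p(u|s)$ is $\zeta^k$ times the transition probability of $T_\gamma$. Hence
$$\Lambda(u,l)=\zeta^k\,\frac{(\mu_lT_\gamma)(u)}{(\mu_lT_\alpha)(u)}.$$

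Lemmas 3 and 4 yield
$$\tfrac1kI(U^k;X^n)\le-\log\zeta+d(\beta\|\gamma)+I_b(\beta)=\ell(\beta)+I_b(\beta)=\Gamma(b).$$
Substitute this in (5) and let $\epsilon\to0$. ∎

## IV. Achievability Scheme

**Theorem 2 (Achievability).** Assume (A1) and $H(U)\le rC$. The following hold for every eavesdropper's channel.

(a) The tuple $(r,0,\kappa_0)$ is achievable by codes with $|\mathcal J|=2$.

(b) In the binary model, $(r,R_h,1-\Gamma(b(R_h)))$ is achievable for every $R_h\ge0$.

The helper has two tasks. Its main message lets the encoder check that $S^k$ does not fit $U^k$ unusually well. A hash of $U^k$ is then almost uniform for every semantic sequence. One further bit makes it exactly uniform.

### A. Proof of Theorem 2

We first reduce the construction to the design of a test.

**Lemma 5.** Let $0<\Gamma\le H(U)$. For all large $k$, suppose we have a helper with $N_h$ messages, a test $\mathsf T\in\{0,1\}$ computed from $(U^k,J,\Omega)$, and a set $\mathcal G\subseteq\mathcal S^k$. Suppose that $\Pr\{S^k\in\mathcal G,\mathsf T=1\}\to1$ and that
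$$\Pr\{U^k=u,\ \mathsf T=1\mid S^k=s\}\le2^{-k\Gamma}\qquad\text{for all }s\in\mathcal G\text{ and all }u.\tag{6}$$
Then, for any $R_k>H(U)-\Gamma$ and $r>H(U)/C$, there are codes with at most these rates and with $2N_h$ helper messages, for which $I(S^k;X^n)=0$ and $\Pr\{\hat U^k\ne U^k\}\to0$.

Steps 1–5 prove the lemma. Steps 6 and 7 construct the two tests.

*1) Codebook Generation.* Fix $\epsilon\in(0,\Gamma)$. We may assume that $\mathsf T=1$ only when $U^k$ lies in a typical set of size at most $2^{k(H(U)+\epsilon)}$. Put
$$N_1=\lfloor2^{k(\Gamma-\epsilon)}\rfloor,\qquad N_2=\lceil2^{k(H(U)-\Gamma+3\epsilon)}\rceil.$$
Give the typical sequences distinct labels $(i_1,i_2)\in\mathbb Z_{N_1}\times\mathbb Z_{N_2}$. Draw shifts $f(i_2)\in\mathbb Z_{N_1}$ independently and uniformly.

*2) Source Encoding Process.* If $\mathsf T=1$, the encoder sets $M=i_1+f(i_2)$, where $(i_1,i_2)$ is the label of $U^k$. Otherwise it draws $M$ uniformly and sets $i_2=0$.

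Fix $s\in\mathcal G$ and $m$. As a function of the shifts, $\Pr\{M=m,\mathsf T=1|s\}$ is a sum over $i_2$ of independent terms. By (6), each term lies in $[0,2^{-k\Gamma}]$. The mean of the sum is $\Pr\{\mathsf T=1|s\}/N_1$.

Put $\eta=1/k$. By Lemma 2, the inequality
$$\Pr\{M=m|s\}\le(1+\eta)/N_1\tag{7}$$
fails with probability at most $\exp(-2^{k\epsilon}/(3k^2))$. There are only exponentially many pairs $(s,m)$. We can therefore fix shifts for which (7) holds for all $s\in\mathcal G$ and all $m$.

*3) The Correction Bit.* Fresh shared randomness supplies a uniform $M'\in\mathbb Z_{N_1}$. The helper sends a bit $B$. If $s\notin\mathcal G$, it sends $B=1$. If $s\in\mathcal G$, it sends $B=1$ with probability
$$1-\frac{N_1\Pr\{M=m'|s\}}{1+\eta}\qquad\text{when }M'=m'.$$
This number lies in $[0,1]$ by (7). The encoder sets $M^*=M'$ if $B=1$, and $M^*=M$ otherwise.

*4) Encryption and Channel Encoding.* The key is uniform on $\mathbb Z_{N_2}$. The pair $(M^*,i_2+K)$ is sent with an ordinary channel code. Its rate per source sample is $H(U)+2\epsilon+o(1)$.

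*5) Secrecy and Error Analysis.* For $s\in\mathcal G$, we have $\Pr\{B=0|s\}=1/(1+\eta)$. Given $s$, the pair $(M',B)$ is independent of $M$. Hence
$$\Pr\{M^*=m|s\}=\Big(\frac1{N_1}-\frac{\Pr\{M=m|s\}}{1+\eta}\Big)+\frac{\Pr\{M=m|s\}}{1+\eta}=\frac1{N_1}.$$
For $s\notin\mathcal G$, the label $M^*=M'$ is uniform as well. The padded index is uniform and independent of $(S^k,M^*)$. Thus $X^n$ is independent of $S^k$.

The receiver recovers $U^k$ whenever $\mathsf T=1$, $B=0$ and channel decoding succeeds. The probability of this event tends to one. Taking $\epsilon$ small proves Lemma 5.

*6) The Test for Part (a).* Take $N_h=1$. Let $\mathcal G$ be the strongly typical set, and let $\mathsf T=1$ when $U^k$ is strongly typical.

For typical $s$ and $u$, the joint type has marginals close to $p_S$ and $p_U$. By compactness, $p(u|s)\le2^{-k(\Gamma_0-\epsilon)}$ once the typicality tolerance is small enough. Lemma 5 gives part (a), and also part (b) at $R_h=0$.

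*7) The Test for Part (b).* Let $b=b(R_h)>0$, and fix $\epsilon\in(0,1-\rho b)$. Write $\langle u,a\rangle=\frac1k\sum_iu_ia_i$. Choose attainable correlations $b_k\to b$.

The shared randomness is a list of independent uniform words in $\{\pm1\}^k$. It is divided into $\lceil2^{k(R_h+\epsilon)}\rceil$ bins of $\lfloor2^{k(1-\mathsf h(\rho b))}\rfloor$ words each. The helper finds the first word $A$ with $\langle S^k,A\rangle=b_k$ and sends its bin index. If there is no such word, it sends a failure symbol, and $\mathsf T=0$.

Otherwise, the encoder sets $\mathsf T=1$ exactly when **every** word $a$ in that bin satisfies
$$\langle U^k,a\rangle\le\rho b+\epsilon .\tag{8}$$
We take $\mathcal G=\{\pm1\}^k$.

The test passes with probability tending to one, for three reasons.

- The list has at least $2^{k(1-\mathsf h(b)+\epsilon-o(1))}$ words. Hence $A$ exists with probability tending to one.
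- The word $A$ satisfies (8) with probability tending to one, by the law of large numbers.
- Given the source and the position of $A$, each other word is uniform on the cube or on a subset of at least half its size. It violates (8) with probability at most $2\cdot2^{-k(1-\mathsf h(\rho b+\epsilon))}$. A union bound over the bin tends to zero.

To verify (6), fix $s$ and $u$ that differ in $\beta k$ positions. Then $p(u|s)=2^{-k\ell(\beta)}$. Given that $A$ exists, the word $\xi=(s_iA_i)_i$ is uniform among the words of mean $b_k$. Put
$$x=\frac1k\sum_{i:s_i\ne u_i}\xi_i.$$
Since $\langle u,A\rangle=b_k-2x$, passing the test forces $x\ge\alpha b-\epsilon$ for large $k$.

Counting words shows that each value of $x$ has probability at most $(k+1)2^{-kI(b_k,\beta,x)}$, where
$$I(b,\beta,x)=\mathsf h(b)-\beta\,\mathsf h\Big(\frac x\beta\Big)-(1-\beta)\,\mathsf h\Big(\frac{b-x}{1-\beta}\Big).$$
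This function is continuous on the compact set where it is defined. In $x$, it is convex and nonnegative, and it vanishes at $x=\beta b$.

Consider any point of that set with $x\ge\alpha b$. There are two cases.

- If $\beta\le\alpha$, then $\beta b\le\alpha b\le x\le\beta$. Convexity gives $I(b,\beta,x)\ge I_b(\beta)$.
- If $\beta>\alpha$, then $\ell(\beta)>h_2(\alpha)\ge\Gamma(b)$.

In both cases, $\ell(\beta)+I(b,\beta,x)\ge\Gamma(b)$. There are at most $k+1$ values of $x$. By compactness, (6) therefore holds with any $\Gamma<\Gamma(b)$, for small $\epsilon$ and large $k$. Lemma 5 completes the proof. ∎

## V. Exact Regions and the Binary Model

### A. General Sources at Helper Rate Zero

Theorems 1 and 2 give the following.

**Corollary 1.** Under (A1) and (A2), $(r,0,R_k)$ is achievable if and only if $H(U)\le rC$ and $R_k\ge\kappa_0$. One helper bit per block suffices.

### B. Binary System Model

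**Corollary 2.** In the binary model, under (A2), $(r,R_h,R_k)$ is achievable if and only if
$$rC\ge1\qquad\text{and}\qquad R_k\ge1-\Gamma(b(R_h)).$$

The boundary has an explicit parametrisation. Let $0<b<1$, and put $x_1=\alpha b/\beta$ and $x_0=(1-\alpha)b/(1-\beta)$. The derivative of the objective in (3) with respect to $\beta$ is
$$\log\frac{1-\alpha}\alpha+\frac12\log\frac{1-x_1^2}{1-x_0^2}.$$
It increases from $-\infty$ at $\beta=\alpha b$ to a positive value at $\beta=\alpha$. Its zero satisfies
$$b=\frac{\beta(1-\beta)}{\alpha(1-\alpha)}\sqrt{\frac{1-2\alpha}{1-2\beta}}.\tag{9}$$
As $\beta$ runs over $[0,\alpha]$, equation (9) gives the boundary points
$$R_h=\mathsf h(\rho b)-\mathsf h(b),\qquad R_k=1-\ell(\beta)-I_b(\beta).$$

Two consequences follow.

*Case 2 performance needs the full description.* The derivative is positive at $\beta=\alpha$, so $\Gamma(b)<h_2(\alpha)$ for $b<1$. The key rate $I(S;U)$ is thus reached only when $R_h\ge H(S|U)$. At that rate, the helper could tell the encoder all of $S^k$.

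*The first helper bits save far more than their number in key bits.* Since $I_b\ge0$,
$$\ell(\alpha b)\le\Gamma(b)\le\ell(\alpha b)+I_b(\alpha b).$$
Here $I_b(\alpha b)=O(b)$, while $R_h=\Theta(b^2)$ by (2). As $R_h\to0$, the least key rate is therefore
$$\log(2(1-\alpha))-\Theta\big(\sqrt{R_h}\big).\tag{10}$$

### C. Numerical Evaluation

The table uses $\alpha=1/4$, the source parameter of [1].

| Access to $S^k$ | $\beta$ | Least key rate |
|---|---|---|
| None (Case 1) | – | 1 |
| One bit, or $o(k)$ bits | 0 | 0.5850 |
| $R_h=0.0194$ | 0.05 | 0.4755 |
| $R_h=0.0804$ | 0.10 | 0.3842 |
| $R_h=0.1931$ | 0.15 | 0.3076 |
| $R_h=0.3862$ | 0.20 | 0.2432 |
| $R_h\ge0.8113$ (includes Case 2) | 0.25 | 0.1887 |

A single bit closes about half of the gap between the two cases.

### D. Codes Without Shared Randomness

**Corollary 3.** Let $\Omega$ be constant, and assume (A1) and (A2). The region at $R_h=0$ is still that of Corollary 1, although we no longer claim that one bit suffices. In the binary model with $rC\ge1$, the key rate $1-\ell(\alpha b(R_h))$ is achievable, and (10) still holds.

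*Proof.* Theorem 1 still applies. It remains to remove the two uses of $\Omega$ from the scheme.

In Step 7, fix a list for which the test passes with probability tending to one. Passing forces $\beta\ge x\ge\alpha b-\epsilon$. Hence (6) holds with $\Gamma=\ell(\alpha b-\epsilon)$.

For Step 3, use $t$ blocks, and let the helper draw each $M'$ privately. Besides its messages for the tests, the helper sends the index of the first block with $B=1$, if there is one, and that block's $M'$. The encoder uses $M$ in the earlier blocks, $M'$ in that block, and fresh uniform labels in all later blocks.

Given the whole semantic sequence and the earlier labels and bits, each label is uniform by Step 5. Secrecy is therefore exact. The additional helper rate is $O(1/t)$. For fixed $t$, the probability that some block has $B=1$ vanishes as $k\to\infty$. Letting $t\to\infty$ finishes the proof. ∎

## VI. Concluding Remarks

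Under exact secrecy and lossless delivery, access to the semantic part has two distinct effects. One bit converts uniformly accurate approximate secrecy into exact secrecy. Further savings in key rate require a description of positive rate. We determined the first effect for all finite sources with positive joint probabilities, and the second for the binary symmetric source, in both cases for eavesdroppers satisfying (A2).

Three problems remain open: the positive-rate tradeoff for other sources, the exact binary tradeoff without shared randomness, and lossy reconstruction of $U$.

## Appendix A: Proof of Lemma 4

All information quantities here are in nats. We run the noise in continuous time and compare it with a slowed copy of itself. The slowing is chosen to be optimal for a Hamming sphere.

### A. Entropy Along the Noise

Given $L$, let $S^k$ have law $\mu_L$. Obtain $V_\tau$ from $S^k$ by flipping each coordinate independently at rate one. Let $m_\tau$ be the conditional law of $V_\tau$ given $L$. It has full support for $\tau>0$, and $m_{\tau_*}=\mu_LT_\alpha$, where $e^{-2\tau_*}=\rho$.

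Write $V_{\tau,-i}$ for all coordinates except the $i$-th, and put
$$W_{i,\tau}=\big|\mathbb E[V_{\tau,i}|L,V_{\tau,-i}]\big|=e^{-2\tau}\big|\mathbb E[S_i|L,V_{\tau,-i}]\big|,\qquad v(\tau)=be^{-2\tau}.$$
For $\tau'>\tau$, we have the Markov chain $S_i\to(L,V_{\tau,-i})\to(L,V_{\tau',-i})$. By conditional Jensen,
$$y(\tau)=\frac1{k\,v(\tau)^2}\sum_i\mathbb E\,W_{i,\tau}^2-1\qquad\text{is nonincreasing.}\tag{11}$$

Consider an edge of the cube in direction $i$, whose endpoints have masses $m\ge m'$ under $m_\tau$. On this edge, $W_{i,\tau}=w=(m-m')/(m+m')$. Its contribution to the derivative of the entropy is
$$(m-m')\ln\frac m{m'}=(m+m')\,g(w),\qquad g(w)=w\ln\frac{1+w}{1-w}.$$

The power series of $g$ shows that it is convex in $w^2$. Hence
$$g(w)\ge g(v)+\frac{g'(v)}{2v}(w^2-v^2).$$
Also $\int_0^{\tau_*}g(v)\,d\tau=\mathsf h(\rho b)-\mathsf h(b)$. Summing over edges and integrating, the hypothesis of the lemma gives
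$$\int_0^{\tau_*}v\,g'(v)\,y\,d\tau\le0.\tag{12}$$

### B. Divergence From a Slowed Copy

Let $c:[0,\tau_*]\to(0,1)$ be continuous, and put $\sigma(\tau)=\int_0^\tau c$. For $0\le w<1$, define
$$G(w,c)=\max_{\theta\in\mathbb R}\{\theta w-c(\cosh\theta-1+w\sinh\theta)\}.\tag{13}$$

Let the endpoints of the edge above have masses $q,q'$ under $m_{\sigma(\tau)}$. Put $\vartheta=\ln\frac{m'q}{mq'}$. The contribution of this edge to $\frac d{d\tau}D(m_\tau\|m_{\sigma(\tau)})$ is
$$(m-m')\vartheta-c\,[m(e^\vartheta-1)+m'(e^{-\vartheta}-1)]\le(m+m')\,G(w,c).$$

As $\tau\downarrow0$, the divergence tends to zero. Indeed, by data processing it is at most $k$ times the binary divergence between the two flip probabilities, and $\sigma(\tau)/\tau$ is bounded away from zero.

We claim that $G$ is concave in $w^2$. The objective in (13) is strictly concave in $\theta$. For $w>0$, its maximiser is positive and satisfies
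$$w=c(\sinh\theta+w\cosh\theta),\qquad\text{that is,}\qquad w=\frac{c\sinh\theta}{1-c\cosh\theta}.\tag{14}$$
In particular, $c\cosh\theta<1$, and $\theta$ increases with $w$.

The partial derivative of $G$ in $w$ is $G_w=\theta-c\sinh\theta$. Therefore
$$\frac{G_w}{w}=\Big(\frac\theta{c\sinh\theta}-1\Big)(1-c\cosh\theta).$$
Both factors are positive and decreasing in $\theta$. This proves the claim.

Bounding $G$ by its tangent at $w^2=v^2$ and integrating, we obtain
$$\frac1k\,\mathbb E\,D(m_{\tau_*}\|m_{\sigma(\tau_*)})\le\int_0^{\tau_*}G(v,c)\,d\tau+\frac12\int_0^{\tau_*}v\,G_w(v,c)\,y\,d\tau.\tag{15}$$

### C. Choice of the Slowing

For a constant $\mathcal E>1$, define $\theta(\tau)>0$ and $c(\tau)\in(0,1)$ by
$$\cosh\theta+v\sinh\theta=\mathcal E,\qquad c=\frac v{\sinh\theta+v\cosh\theta}.$$
By (14), this $\theta$ is the maximiser in $G(v,c)$. Differentiating the first equation gives
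$$\dot\theta=2c\sinh\theta>0.\tag{16}$$

Uniformly in $\tau$, we have $c\to1$ as $\mathcal E\downarrow1$, and $c\to0$ as $\mathcal E\to\infty$. Since $0<\gamma<\alpha$, continuity lets us choose $\mathcal E$ so that $e^{-2\sigma(\tau_*)}=1-2\gamma$. Then $m_{\sigma(\tau_*)}=\mu_LT_\gamma$.

Along this path,
$$G_w(v,c)=\theta-\frac{v\sinh\theta}{\sinh\theta+v\cosh\theta}.$$
The right side decreases in $v$, and its partial derivative in $\theta$ is $1-c^2>0$. It therefore increases with $\tau$. Meanwhile, $g'(v)$ is positive and decreases with $\tau$. Thus
$$\lambda(\tau)=\frac{G_w(v,c)}{g'(v)}$$
is positive and increasing.

By (11), there is a $\tau_0\in[0,\tau_*]$ such that $y\ge0$ before $\tau_0$ and $y\le0$ after it. Using (12),
$$\int_0^{\tau_*}v\,G_w\,y\,d\tau=\int_0^{\tau_*}\lambda\,v\,g'(v)\,y\,d\tau\le\lambda(\tau_0)\int_0^{\tau_*}v\,g'(v)\,y\,d\tau\le0.$$
The last term of (15) can therefore be dropped.

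### D. Evaluation of the Bound

Put $\phi=\theta/2$, and let $\phi_0,\phi_*$ be its values at $0$ and $\tau_*$. From (16) and $\dot v=-2v$, we get
$$\frac d{d\tau}(\phi v+\ln\cosh\phi)=-G(v,c),\qquad\frac d{d\tau}\ln\tanh\phi=2c.$$
Consequently, $\tanh\phi_0=(1-2\gamma)\tanh\phi_*$, and
$$\int_0^{\tau_*}G(v,c)\,d\tau=\phi_0b-\phi_*\rho b-\ln\frac{\cosh\phi_*}{\cosh\phi_0}.\tag{17}$$

Fix $\beta\in[\alpha b,\alpha]$, and let $F$ be Bernoulli with parameter $\beta$. Let $S'\in\{\pm1\}$ have conditional mean $\alpha b/\beta$ given $F=1$, and $(1-\alpha)b/(1-\beta)$ given $F=0$. Put $U'=(-1)^FS'$. Then $\mathbb ES'=b$ and $\mathbb EU'=\rho b$. Moreover,
$$D(P_{U'|S'}\|T_\gamma\,|\,P_{S'})=I(F;S')+d(\beta\|\gamma)=I_b(\beta)+d(\beta\|\gamma).\tag{18}$$

For each $s\in\{\pm1\}$,
$$\sum_uT_\gamma(u|s)e^{-\phi_*u}=\cosh\phi_*-s(1-2\gamma)\sinh\phi_*=\frac{\cosh\phi_*}{\cosh\phi_0}\,e^{-\phi_0s}.$$
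Apply the variational inequality $D(P\|Q)\ge\mathbb E_Pf-\ln\mathbb E_Qe^f$ with $f(u)=-\phi_*u$, and average over $S'$. This shows that (18) is at least the right side of (17). Together with (15), it proves Lemma 4. ∎
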